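# The Overlap of Split Trees for Disjoint Convex Cells

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider $n$ pairwise disjoint convex sets in $\Re^d$, called *cells*. A *point location query* asks which cell, if any, contains a point $q$. Nearest neighbor searching is the special case of Voronoi cells. Throughout, the dimension $d\ge2$ is fixed, $\eta>0$ is an arbitrarily small constant, and
$$k=\lceil d/2\rceil .$$
We place no bound on the complexity of the cells, and we seek search structures of size $O(n)$.

Maneewongvatana and Mount [11] studied the *overlapped split tree*, or *os-tree*, for nearest neighbor searching. It keeps each Voronoi cell whole, and encloses groups of cells in convex *covers* that may overlap. They bound the overlap under assumptions on the distribution, and they remark that for other distributions almost every query can enter both children of a node. Since covers are fitted to labeled training queries, the structure makes sense for any disjoint convex cells. This raises the question of *how much overlap is unavoidable* when the cells are arbitrary and the splits are chosen as well as possible.

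Earlier analyses of related trees assume low doubling dimension [8] or the existence of a perfect halfspace tree [9]. Bounds for bounding boxes and their hierarchies depend on the overlap of the input boxes [1] or on aspect ratios [15]. Among $n$ simplices, point queries take roughly $n^{1-1/d}$ time in near-linear space [5, 18]. For Voronoi cells, lifting to a convex polytope gives the exponent $1-1/k$ [2]. Both methods depend on a short description of each cell. We know of no earlier sublinear bound in $O(n)$ space for arbitrary convex cells in dimension three or more.

We determine the exponent of the overlap for uniform queries. Any $n$ cells in a convex body have an os-tree that never fails, and in which a uniform query visits $O(n^{1-1/k+\eta})$ nodes in expectation. The same holds for any query distribution of bounded density. For Voronoi cells this only matches the known exponent. What it shows is that, for such queries, disjointness and convexity alone are enough to achieve it.

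For $d\ge3$ we give a matching lower bound of $\Omega(n^{1-1/k})$ for trees with convex covers and one leaf per cell. It holds even if the tree locates only a small constant fraction of the queries that fall in cells. The example is a packing of thin parallelepipeds obtained from a division algebra, and we do not claim that these are Voronoi cells.

Finally we drop the density assumption. Convex covers can then be forced to contain a random query at $\Omega(n)$ nodes, even for a planar Voronoi diagram. A modest change repairs this. If each node may test $d+1$ hyperplanes and have a nonconvex cover, then under a mild separation condition every query can be answered by visiting $O(n^{1-1/d+\eta})$ nodes.

## 2 Overlapped Split Trees for Convex Cells

Let $V_1,\dots,V_n$ be the cells, all nonempty. A *hierarchy* is a full binary tree with one leaf for each cell. Each node $\delta$ has a cover $C_\delta\subseteq\Re^d$, which is contained in the cover of its parent.

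A query $q$ *visits* the nodes whose covers contain it. Each visited leaf supplies a candidate, which is checked by one membership test or, for nearest neighbors, one distance computation. The search *fails* if $q$ lies in a cell whose leaf is not visited. The hierarchy is *exact* if each cell lies in the cover of its leaf.

An os-tree is a hierarchy whose root cover is a convex body $K$, and in which each internal node stores two parallel boundary hyperplanes. The covers of its children are
$$C_\delta\cap\{x:u\cdot x\le t_l\}\qquad\text{and}\qquad C_\delta\cap\{x:u\cdot x\ge t_r\}.$$
The tree takes $O(n)$ space and constant time per visited internal node.

This differs from [11] in two respects. We choose the splits freely, and they need not bisect the cells. We also omit a further pruning test based on distances, which has no meaning for general cells. Such a test could only help the upper bounds, and we return to it in Section 4.2.

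For queries drawn from a distribution $\mu$, the expected number of visited nodes is $\sum_\delta\mu(C_\delta)$. For the uniform distribution on $K$ we call this quantity the *cost* of the hierarchy:
$$\sum_\delta \operatorname{vol}(C_\delta\cap K)/\operatorname{vol}K .$$
If $\mu$ has density at most $\kappa/\operatorname{vol}K$ on $K$, then a query to an os-tree visits at most $\kappa$ times this many nodes in expectation.

We write $X\lesssim Y$ if $X=O(Y)$ with a constant depending only on $d$. We use two classical facts [14].

- (John) Every compact convex set, of any dimension, lies between $x+E$ and $x+dE$ for some point $x$ and some possibly degenerate ellipsoid $E$ centered at the origin.
- (Rogers and Shephard) Every convex body $C$ satisfies $\operatorname{vol}(C-C)\lesssim\operatorname{vol}C$.

## 3 Theoretical Analysis

Let $F(n)$ be the supremum, over all convex bodies $K$ and all families of $n$ cells in $K$, of the infimum cost of an exact os-tree. Suppose that a slab $W=\{x:|u\cdot x-t|\le w\}$ contains a group of $g$ cells in its interior, where $2\le g<n$, and that $\operatorname{vol}(K\cap W)=v\operatorname{vol}K$.

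At the root, send this group to the left child with the halfspace $u\cdot x\le t+w$. Send the other cells to the right child, with cover $K$. At the left child, send one cell to a leaf on the left without shrinking the cover. Send the remaining $g-1$ cells to the right with the halfspace $u\cdot x\ge t-w$, so that their cover is $K\cap W$. Continuing recursively, the cost for this family is at most
$$3+vF(g-1)+F(n-g). \tag{1}$$
The problem is therefore to find a thin slab that contains many whole cells.

### 3.1 Finding a Crowded Slab

If a cell is long in fewer than $k$ directions, it is thin in so many directions that a pigeonhole argument suffices. Otherwise it comes close to many other cells, and disjointness forces it to share a thin direction with each of them. We exploit this by a second moment computation, in the spirit of Córdoba's argument for tubes [7].

**Lemma 1.** *There are constants $c,C>0$, depending only on $d$, such that the following holds. Let $0<\epsilon\le\ell\le1$, and let a convex body $K$ contain $n\ge4\epsilon^{-d}$ cells. Then there is a slab $W$ for which either*

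*(a) $\operatorname{vol}(K\cap W)\le C\ell\operatorname{vol}K$, and the interior of $W$ contains at least $c\,\ell^kn$ cells, or*

*(b) $\operatorname{vol}(K\cap W)\le C\epsilon\operatorname{vol}K$, and the interior of $W$ contains at least $c\,\ell^k\epsilon^{d-k}n$ cells.*

*Proof.* After an affine transformation, $K$ lies between the balls of radius $1/d$ and $1$ about the origin. A slab of width $w$ then contains an $O(w)$ fraction of its volume.

Let $x_i+E_i$ be John's ellipsoid for the closure of $V_i$. Denote its semiaxes by $a_{i1}\ge\dots\ge a_{id}\ge0$, and write the support function of $E_i$ as $h_i(u)=(u^T\Sigma_iu)^{1/2}$. Then
$$|u\cdot(x-x_i)|\le d\,h_i(u)\qquad\text{for all }x\in V_i. \tag{2}$$

Suppose first that at least half of the cells have $a_{ik}\le\ell$. Fix a $k$-dimensional linear subspace $U$. For each such cell, $U$ contains a unit vector $u$ orthogonal to the first $k-1$ axes of $E_i$, and so $h_i(u)\le\ell$. Round $u$ to a point $u'$ of a fixed $\ell$-net of the unit sphere of $U$, and round $u\cdot x_i$ to a multiple $t$ of $\ell$. By (2), $|u'\cdot x-t|\le(d+2)\ell$ throughout $V_i$. There are $O(\ell^{-k})$ choices of $(u',t)$, and (a) follows.

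Otherwise at least half of the cells have $a_{ik}>\ell$. Cells with $a_{id}>\epsilon$ contain disjoint balls of radius $\epsilon$, so there are at most $\epsilon^{-d}\le n/4$ of them. We keep only the $N\ge n/4$ cells with $a_{ik}>\ell$ and $a_{id}\le\epsilon$. For these, define
$$A_i=\Sigma_i+\epsilon^2I,\qquad B_i=\{x:(x-x_i)^TA_i^{-1}(x-x_i)\le1/4\}.$$
Call an ordered pair $(i,j)$ *close* if $B_i\cap B_j\neq\emptyset$, allowing $i=j$.

*Close pairs share a thin direction.* Let $(i,j)$ be close, with $i\ne j$. The cells are disjoint and convex, so some unit vector $u$ satisfies $u\cdot x\le u\cdot y$ for all $x\in V_i$ and $y\in V_j$. The support function of $B_i-x_i$ at $u$ is at most $(h_i(u)+\epsilon)/2$. Therefore
$$h_i(u)+h_j(u)\le u\cdot(x_j-x_i)\le\tfrac12\big(h_i(u)+h_j(u)\big)+\epsilon .$$
Hence $h_i(u)+h_j(u)\le2\epsilon$, and
$$\lambda_{\min}(A_i+A_j)\le6\epsilon^2. \tag{3}$$
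This also holds for $i=j$, since $a_{id}\le\epsilon$.

*There are many close pairs.* Let $f_i$ be the uniform probability density on $B_i$. Every $B_i$ lies in the ball of radius 2, so the Cauchy–Schwarz inequality gives $\int(\sum_if_i)^2\gtrsim N^2$. If $z\in B_i\cap B_j$, then every $x\in B_i\cap B_j$ satisfies $(x-z)^T(A_i^{-1}+A_j^{-1})(x-z)\le2$. Using $A_i(A_i^{-1}+A_j^{-1})A_j=A_i+A_j$, we obtain
$$\int f_if_j\lesssim\big(\det A_i\,\det(A_i^{-1}+A_j^{-1})\,\det A_j\big)^{-1/2}=\det(A_i+A_j)^{-1/2}.$$
Consequently,
$$\sum_{(i,j)\text{ close}}\det(A_i+A_j)^{-1/2}\gtrsim N^2. \tag{4}$$

*The probability of a thin direction.* Let $u$ be a uniformly random unit vector. Let $P$ be a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\epsilon^2$. We claim that
$$\Pr[u^TPu\le9\epsilon^2]\lesssim\epsilon^d(\det P)^{-1/2}, \tag{5}$$
and that the reverse inequality holds, up to a constant, if $\lambda_d\le6\epsilon^2$.

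For (5), the segments joining the origin to the qualifying vectors $u$ lie in the ellipsoid $\{y:y^TPy\le9\epsilon^2\}$, and we compare volumes. For the reverse, work in an eigenbasis. Every unit vector with $|u_a|\le\epsilon/\sqrt{d\lambda_a}$ for all $a<d$ has $u^TPu\le7\epsilon^2$. These inequalities define a box inside the unit ball of $\Re^{d-1}$. The part of the sphere above the box has area at least the volume of the box, which is $\gtrsim\epsilon^{d-1}\lambda_d^{1/2}(\det P)^{-1/2}\ge\epsilon^d(\det P)^{-1/2}$.

*A random slab.* Choose $t$ uniformly in $[-3,3]$, independently of $u$. Say that $V_i$ is *captured* if $u^TA_iu\le9\epsilon^2$ and $|u\cdot x_i-t|\le2\epsilon$. By (2), all captured cells lie in the slab $|u\cdot x-t|\le(3d+2)\epsilon$. Let $Z$ be their number. Since $\det A_i\ge\ell^{2k}\epsilon^{2(d-k)}$, inequality (5) gives
$$E(Z)\lesssim\frac{N\epsilon^{d+1}}{\ell^k\epsilon^{d-k}}.$$

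If $z\in B_i\cap B_j$, then both cells are captured whenever $u^T(A_i+A_j)u\le9\epsilon^2$ and $|t-u\cdot z|\le\epsilon/2$. Indeed, $u\cdot x_i$ and $u\cdot x_j$ are then within $3\epsilon/2$ of $u\cdot z$. By (3), the reverse of (5), and (4),
$$E(Z^2)\gtrsim\epsilon^{d+1}\sum_{(i,j)\text{ close}}\det(A_i+A_j)^{-1/2}\gtrsim\epsilon^{d+1}N^2 .$$
Some outcome has $Z\ge E(Z^2)/E(Z)\gtrsim\ell^k\epsilon^{d-k}N$, which proves (b). ∎

### 3.2 The Cost of the Tree

**Theorem 1.** *Any $n$ pairwise disjoint convex cells in a convex body $K\subset\Re^d$ have an exact os-tree of depth $O(\log n)$ and cost $O(n^{1-1/k+\eta})$. The constants depend only on $d$ and $\eta$. If $d$ is odd and the depth is not restricted, the factor $n^\eta$ can be replaced by $\log^{O(1)}n$.*

*Proof.* Let $\alpha=1-1/k+\eta$, and assume that $\alpha<1$ and $c\le1/4$. Since $k(1-\alpha)<1$, we can fix $\ell$, and then $\epsilon\le\ell$, so small that
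$$C\ell\le\tfrac\alpha2(c\ell^k)^{1-\alpha}\qquad\text{and}\qquad C\epsilon\le\tfrac\alpha2(c\ell^k\epsilon^k)^{1-\alpha}.$$
Recall that $d-k\le k$. For $n$ above a constant $n_0$, Lemma 1 supplies a slab and a group of $g=\theta n\ge2$ cells inside it, with
$$c\ell^k\epsilon^k\le\theta\le\tfrac12\qquad\text{and}\qquad v\le\tfrac\alpha2\theta^{1-\alpha}.$$

We show by induction that the resulting tree has cost at most $\Gamma n^\alpha$, for a large constant $\Gamma$. For $n\le n_0$, take any tree in which every cover is $K$. For larger $n$, use $(1-\theta)^\alpha\le1-\alpha\theta$ to bound (1) by
$$3+\tfrac\alpha2\theta\,\Gamma n^\alpha+(1-\alpha\theta)\Gamma n^\alpha .$$
This is at most $\Gamma n^\alpha$, because $\theta$ is bounded below. Both recursive calls reduce the number of cells by a constant factor, so the depth is $O(\log n)$.

Now let $d=2k-1$, and set $\alpha=1-1/k\ge1/2$. At a node with $n$ cells, take $\epsilon=n^{-1/(2d)}$ and $\ell=\epsilon^{1/k}$, so that $\ell^k\epsilon^{d-k}=\epsilon^k$. For large $n$, either case of Lemma 1 gives a group with
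$$v\lesssim\theta^{1/k}\qquad\text{and}\qquad cn^{-1/2}\le\theta\le n^{-1/(2d)}.$$
Repeat the induction with the bound $\Phi(n)=\Gamma n^\alpha(\ln2n)^b$. Since $\ln(2\theta n)\le(1-\frac1{4d})\ln 2n$, a large constant $b$ ensures that $v\,\Phi(\theta n)\le\frac\alpha2\theta\,\Phi(n)$. The additive term 3 is absorbed as before, since $\theta n^\alpha\ge c$. ∎

The theorem also applies to a Gaussian query distribution. Take $K$ to be the covariance ellipsoid of probability $1-p_f$, and clip the cells to it. The search fails with probability at most $p_f$, and $\kappa=O(\log^{d/2}(2/p_f))$.

### 3.3 Construction from Training Queries

As in [11], the cells need not be known explicitly. Suppose that they partition $K$, that $\mu$ is supported in $K$, and that we are given $m\ge n\ge 2$ independent training queries, each labeled by its cell. Apply Theorem 1 to the convex hulls of the queries with each label. The cost bound concerns volumes, so it holds for every training set.

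For each possible tree, consider the set of queries on which it fails. There are $n^{O(n)}$ labeled trees, each with fewer than $2n$ halfspaces. These failure sets therefore cut any $2m$ points in at most $\Pi=m^{O(n)}$ ways. By the $\epsilon$-net theorem [4], the probability that the sample misses some failure set of measure greater than $p$ is at most $2\Pi\,2^{-pm/2}$. Our tree fails on no training query. So with probability at least $1-1/m$, its failure probability is $O((n\log m)/m)$.

## 4 Lower Bounds for Convex Covers

Both lower bounds use the same observation. If $g$ leaves of a binary tree are marked, then $g-1$ nodes have marked leaves below both children. It suffices to make the convex hull of every two cells large.

### 4.1 Uniform Queries

Let $d\ge3$, so that $k\ge2$. We need a lattice $\Lambda$ of full rank $k^2$ in the space of real $k\times k$ matrices, such that
$$|\det X|\ge1\qquad\text{for every nonzero }X\in\Lambda. \tag{6}$$

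Such lattices are classical. For every $k$ there is a central division algebra of degree $k$ over $\mathbb Q$ that becomes the full matrix algebra over the reals. Any order in it is a lattice on which the determinant is an integer, and vanishes only at zero [13, §§10, 32]. For $k=2$ one may take
$$X=\begin{pmatrix}a+b\sqrt2&e+f\sqrt2\\3(e-f\sqrt2)&a-b\sqrt2\end{pmatrix},\qquad a,b,e,f\in\mathbb Z .$$
Here $\det X=a^2-2b^2-3(e^2-2f^2)$, which is nonzero for $X\ne0$ by descent modulo 3.

Property (6) is familiar from space-time coding [3]. We use it to obtain a dense packing of pairwise skew cells. A packing of positive density by nonparallel cylinders was given earlier by Kuperberg [10].

First let $d=2k-1$. Write points as $(s,y)\in\Re^{k-1}\times\Re^k$, and put $\hat s=(1,s)\in\Re^k$. Choose $n$ matrices in $\Lambda$ with operator norm at most $M=\Theta(n^{1/k^2})$, where $M\ge1$. Set $\rho=(2M)^{-k}/k$, and for each chosen matrix define the parallelepiped
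$$V_X=\{(s,y):s\in[0,1]^{k-1},\ \|y-X\hat s/M\|_\infty\le\rho\}.$$
These lie in the box $K=[0,1]^{k-1}\times[-k-1,k+1]^k$. Each has volume $(2\rho)^k=\Theta(1/n)$.

If $X\ne X'$, then all singular values of $X-X'$ are at most $2M$. By (6), the least of them is at least $(2M)^{1-k}$. Hence
$$\|(X-X')\hat s\|/M\ge2(2M)^{-k}>2\sqrt k\,\rho,$$
and the cells are disjoint.

The convex hull of $V_X\cup V_{X'}$ contains the $2k$ points $(s,X\hat s/M)$ and $(s,X'\hat s/M)$ with $s\in\{0,e_1,\dots,e_{k-1}\}$. Subtracting corresponding points makes the determinant of this simplex block triangular. The $k$ vectors $\hat s$ have determinant 1, so
$$\operatorname{vol}\operatorname{conv}(V_X\cup V_{X'})\ge\frac{|\det(X-X')|}{d!\,M^k}\gtrsim n^{-1/k}. \tag{7}$$
For $d=2k$, take the product of $K$ and of every cell with $[0,1]$. Disjointness and all volumes are preserved.

**Theorem 2.** *For $d\ge3$, there are $n$ disjoint parallelepipeds of equal volume, filling a constant fraction of a box $K$, with the following property. Let $0<\beta\le1$ and $n\ge4/\beta$. Every hierarchy with convex covers that succeeds on at least a $\beta$ fraction of the volume of their union has cost $\Omega(\beta^{d+1}n^{1-1/k})$.*

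*Proof.* Mark a leaf if its cover contains at least a $\beta/2$ fraction of its cell. At least $\beta n/2$ leaves are marked. Let $\delta$ be a node with two marked cells $V,V'$ below it, and let $D$ be the closure of $C_\delta\cap K$.

Suppose that $V$ has width $w$ in some direction. Over any cross section orthogonal to that direction, $V$ contains two cones of total height $w$. So the section has area at most $d\operatorname{vol}(V)/w$. It follows that $D\cap V$ has width at least $\beta w/(2d)$ in that direction.

Widths are the support function of the difference body, so $V-V\subseteq(2d/\beta)(D-D)$. The same holds for $V'$. Since $D$ meets both cells, for any $a\in D$ we have
$$\operatorname{conv}(V\cup V')\subseteq a+(1+2d/\beta)(D-D).$$
By (7) and the Rogers–Shephard inequality, $\operatorname{vol}D\gtrsim\beta^dn^{-1/k}$. There are at least $\beta n/2-1\ge\beta n/4$ such nodes. ∎

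### 4.2 Arbitrary Query Distributions

The next example is in the spirit of the disjoint segments in Tverberg's paper [16], no two of which can be separated from another two by a line.

Choose pairwise nonparallel unit vectors $v_1,\dots,v_n$ in the plane, and let $w_i$ be a unit vector orthogonal to $v_i$. For $i\neq j$, the convex hull of $\pm w_i,\pm w_j$ contains the origin in its interior. We can therefore fix a large $L$ and some $\sigma>0$ such that, for all $i\ne j$, the hull of the four vectors $v_i\pm Lw_i$, $v_j\pm Lw_j$ contains the disk of radius $\sigma$ about the origin.

Put $L'=\sqrt{1+L^2}$, and choose $R$ so large that $L'-1/R>L$, $R-L'>L$ and $\sigma R>L'$. The data points and queries are
$$p_i=R^iv_i,\qquad q_i^\pm=R^i(v_i\pm Lw_i).$$
Each of the $2n$ queries is equally likely. The distance from $q_i^\pm$ to $p_i$ is $LR^i$. Its distance to an earlier data point is at least $(L'-1/R)R^i$, and to a later one at least $(R-L')R^i$. So its nearest neighbor is $p_i$.

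**Theorem 3.** *For these $n$ points in the plane and this query distribution, consider any hierarchy of convex covers for the Voronoi cells with failure probability at most $1/4$. The expected number of nodes whose covers contain the query is $\Omega(n)$.*

*Proof.* The search fails on at most $n/2$ queries, so at least $n/2$ leaves have covers containing both of their queries. Mark those with index greater than $n/4$. At least $n/4$ leaves are marked.

If a node lies above marked leaves $i<j$, its cover contains $q_i^\pm$ and $q_j^\pm$. By convexity it contains the origin, hence the points $R^i(v_j\pm Lw_j)$, and hence the disk of radius $\sigma R^i$. This disk contains every query of index at most $n/4$. Thus at least $n/4-1$ nodes are each visited with probability at least $\lfloor n/4\rfloor/n$. ∎

In $\Re^3$ the example also defeats the usual pruning by distance. Map each data point $p$ to the point $(\lambda p,\sqrt{1-\lambda^2\|p\|^2})$ on the unit sphere, and map each query $q$ to $\tau(\lambda q,1)$. Their inner product is
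$$\tau\big(1+\lambda^2(q\cdot p-\|p\|^2/2)+O(\lambda^4)\big).$$
For small $\lambda>0$ and any $\tau>0$, nearest neighbors are preserved. The map on queries is affine, so the proof still applies.

For small $\tau$, the midpoint of any two data points is closer to each query than its nearest neighbor is. So the distance to a convex region containing a node's data points never justifies skipping an internal node.

## 5 Nonconvex Covers

The difficulty in Theorem 3 comes from the convexity of the covers. Define an *hourglass* to be a set
$$\{x:\min_a g_a(x)<0<\max_a g_a(x)\},$$
where the $g_a$ are at most $d+1$ affine functions. Open slabs are hourglasses, and so is $\Re^d$.

Call the cells *separated* if, for every two of them, some closed halfspace contains one and is disjoint from the other. This holds for disjoint compact convex sets, for disjoint open convex sets, and for Voronoi cells with ties broken by index.

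We follow the outline of Matoušek's partition theorem [12], including its use of a test set. The new step is a pigeonhole argument on separating halfspaces, which needs no description of the cells themselves. We use the weighted cutting theorem [6, 12]: given a probability distribution on finitely many hyperplanes in $\Re^d$, any bounded set can be covered by $O(r^d)$ relatively open simplices, each of which is crossed with probability at most $1/r$.

**Lemma 2.** *For every integer $r\ge2$ there is an $n_r$ such that any $n\ge n_r$ separated cells can be partitioned into $O(r^d\log r)$ groups with the following properties. Each group has at most $\lceil n/r^d\rceil$ cells and is contained in an hourglass. Every point of $\Re^d$ lies in the hourglasses of $O(r^{d-1}\log r)$ groups. The implied constants depend only on $d$.*

*Proof.* Fix a separating halfspace for each pair of cells. Choose coordinates so that each of their boundaries is the zero set of an affine function whose $x_d$ coefficient is 1. All affine functions with this coefficient form a $d$-dimensional affine space $\mathcal A$. Let $H\subset\mathcal A$ be the finite set that defines our boundaries. We identify a function with its coefficient vector, so that $h(x)=h\cdot(x,1)$.

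A vector $z\in\Re^{d+1}$ *crosses* a relatively open simplex $\Delta\subset\mathcal A$ if the sign of $h\cdot z$ is not constant for $h\in\Delta$. Equivalently, it is positive at one vertex and negative at another. Thus
$$W_\Delta=\{x:(x,1)\text{ crosses }\Delta\}$$
is an hourglass.

*A test set.* The hyperplanes $h^\perp$ for $h\in H$, together with the coordinate hyperplanes, divide $\Re^{d+1}$ into pointed closed cones. Let $Q$ contain one nonzero vector on each of their extreme rays. Every vector $(x,1)$ is a positive combination of at most $d+1$ vectors of $Q$ from a common cone.

Suppose that $\Delta$ contains some $h_0\in H$, and that none of these vectors crosses $\Delta$. Then each of them has the same sign throughout $\Delta$ as at $h_0$, and these signs are all nonnegative or all nonpositive. Hence $x\notin W_\Delta$.

*Almost every cell lies in an hourglass.* Let $\nu$ be a probability distribution on $Q$. By the cutting theorem, cover $H$ with $O(r^d)$ simplices, each crossed by vectors of total $\nu$-measure at most $1/r$. Assign each $h\in H$ to one simplex containing it.

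The *type* of a separating halfspace records its simplex, and whether it is $\{h\ge0\}$ or $\{h\le0\}$. For a cell $V$, let $I(V)$ be the set of types of the separating halfspaces that contain $V$. Let $D(V)$ be the set of types of those disjoint from $V$.

Suppose that $I(V)$ and $D(V)$ share a type, with simplex $\Delta$. Then two functions of $\Delta$ have different signs at every point of $V$, so $V\subseteq W_\Delta$. This happens whenever another cell has the same pair $(I,D)$ as $V$, because the type of the halfspace separating the two cells then belongs to both sets. There are at most $m_r=2^{O(r^d)}$ possible pairs. So all but at most $m_r$ cells lie in some $W_\Delta$.

Group these cells by simplex, and split the groups that are too large. After padding with empty groups, we have a fixed number $J=\Theta(r^d)$ of pairs $(G,\Delta)$ such that:

- each $\Delta$ meets $H$;
- each $G$ consists of at most $\lceil n/r^d\rceil$ cells, all contained in $W_\Delta$;
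- at most $m_r$ cells belong to no group.

Call any sequence of $J$ pairs with these properties a *list*.

*Removing the distribution.* For every $\nu$ we have found a list in which a $\nu$-random vector crosses, on average, at most a $1/r$ fraction of the simplices. Since $Q$ is finite, only finitely many crossing patterns occur. By the minimax theorem, there is a distribution on lists under which each $z\in Q$ crosses an expected fraction of at most $1/r$.

Draw a list from this distribution, and then a uniformly random pair $(G,\Delta)$ from the list. By the test set property,
$$\Pr[x\in W_\Delta]\le(d+1)/r\qquad\text{for every }x\in\Re^d .$$
At most $2m_r$ cells are omitted from the list with probability greater than $1/2$. Each of the other cells belongs to $G$ with probability at least $1/(2J)$.

Now draw $s=\lceil C'J\ln r\rceil$ pairs independently in this way, for a large constant $C'$. Each of those other cells is missed with probability at most $e^{-s/(2J)}\le1/(4r^d)$. By Markov's inequality, with probability at least $3/4$, at most $2m_r+n/r^d$ cells are missed in all.

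Any $j$ hourglasses divide $\Re^d$ into $O(j^d)$ membership classes. So the events $x\in W_\Delta$, indexed by $x$, have bounded VC-dimension. By the Vapnik–Chervonenkis theorem [17], $O(r^2\log r)$ samples suffice for all their frequencies to be within $1/r$ of their probabilities, with probability at least $3/4$. Since $d\ge2$, our sample is large enough.

Hence there is a sample that misses at most $2m_r+n/r^d$ cells, and in which every point lies in at most $(d+2)s/r$ hourglasses. For $n\ge2m_rr^d$ the missed cells fit into two further groups, with hourglass $\Re^d$. Deleting repeated cells gives the partition. ∎

**Theorem 4.** *Any $n$ separated convex cells in $\Re^d$ have an exact hierarchy in which the root cover is $\Re^d$ and every other cover is the intersection of the parent's cover with one hourglass. It takes $O(n)$ space, regardless of the complexity of the cells. Every query visits $O(n^{1-1/d+\eta})$ nodes.*

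*Proof.* Apply Lemma 2 recursively with a constant $r$, until fewer than $n_r$ cells remain. Replace each node by a binary tree of constant size, whose internal nodes all have that node's cover. The maximum number of visited nodes satisfies
$$T(n)\le O(r^d\log r)+O(r^{d-1}\log r)\,T(\lceil n/r^d\rceil).$$
For $r$ sufficiently large in terms of $d$ and $\eta$, this solves to $T(n)=O(n^{1-1/d+\eta})$. ∎

Theorems 1 and 4 bound the size of the tree and the number of visited nodes. We have not bounded the preprocessing time. We also do not know whether nonconvex covers can achieve the exponent $1-1/k$ for every query.
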